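# Exceptional iterations of the multicast decentralized optimization algorithm for consistent and inconsistent resource allocation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Iiduka's multicast proximal algorithm in a real Hilbert space. The feasible sets are bounded, closed, and convex, the utilities are concave and upper semicontinuous with at least one strictly concave, and the step sizes $\alpha_n$ are nonincreasing, vanishing, and nonsummable. The known convergence theorem assumes that the sets intersect and that the generated sequence satisfies a bound. We remove both assumptions for every irreducible doubly stochastic weight matrix; for disjoint sets, the limit solves a generalized allocation problem. Uniformly mixing time-varying weights are covered when the sets intersect. We show that, up to time $n$, the iterations outside a weak neighborhood of the solution have total step size $o(\sqrt{\alpha_1+\dots+\alpha_n})$. When $1/\alpha_n$ has bounded increments and the space is separable and infinite dimensional, we determine exactly on which sets of times the iterates can stay away from the solution. In that setting, this gives a necessary and sufficient condition for an averaging rule to converge weakly on all problems.

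## 1. Introduction

In network resource allocation, $K$ users wish to maximize $\sum_i\mathcal U^{(i)}$ over $\bigcap_iC^{(i)}$, where the utility $\mathcal U^{(i)}$ and the feasible set $C^{(i)}$ are known only to user $i$. In Iiduka's multicast algorithm [12], user $i$ forms a combination $y_n^{(i)}$ of its neighbors' points and takes a proximal step of size $\alpha_{n+1}$ from it. Theorem 2.10 in [12] states that the step-weighted means of the iterates converge weakly to the solution, provided that

$$\sup_n\frac{1}{\sum_{k=0}^n\alpha_{k+1}}\sum_{k=0}^n\big\|y_k^{(i)}-y_k^{(j)}\big\|^2<\infty\quad\text{for all }i,j.\tag{1.1}$$

The related convergence results can be divided into three groups.

(I) Distributed methods with private constraints have been analyzed in Euclidean spaces [13, 14, 18]. The closest result is that of Margellos, Falsone, Garatti, and Prandini [13]. It gives convergence of the same iteration on time-varying networks when $\bigcap_iC^{(i)}$ has an interior point and $\sum\alpha_n^2<\infty$. Subgradient steps that are not square summable are considered in [18].

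(II) For symmetric weights, the iteration is a penalty method for a hierarchical minimization problem. In Hilbert spaces, weak convergence of such methods is known under qualification conditions and summability conditions of Attouch–Czarnecki type [1, 2, 6, 9]. Without these, the conclusions typically concern averaged or best iterates, or require compactness [1, 6, 7].

(III) Projection methods for disjoint sets have a large literature [3, 8], concerned mainly with finding a substitute for a feasible point.

Most results in (I) and (II) allow nonunique solutions, which neither [12] nor this paper does. For the problems of [12], however, they leave three issues.

(a) Condition (1.1) concerns the whole generated sequence and is only examined numerically in [12].

(b) Disjoint feasible sets are not covered on directed networks. Disjoint sets are posed as a problem in [12, Section 5].

(c) These results do not tell how often the iterates are far from the solution, and hence how much averaging is needed.

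We obtain the following answers, with no change to the algorithm and no constraint qualification.

(A) For fixed irreducible doubly stochastic weights, the means converge weakly without (1.1), whether or not the sets intersect. The iterations outside a weak neighborhood of the limit obey a square-root bound, which is optimal for $\alpha_n=1/(n+1)$.

(B) If $1/\alpha_n$ has bounded increments, these iterations form a *thin* set, a notion defined by the step sizes alone. Conversely, in a separable infinite dimensional space, the iterates can stay away from the solution at all large times of any prescribed thin set. This happens on every such network, with a single quadratic utility.

(C) In the setting of (B), an averaging rule converges weakly on all problems if and only if it asymptotically gives no weight to thin sets.

The proof combines three ideas. The first is a translation that turns inconsistency into a linear penalty. It is modeled on the difference vectors of cyclic projections [3]. The second is to compare an iterate with an earlier one, as in the last-iterate analysis of Shamir and Zhang [17]. The third is to charge each group of excursions to a change in the optimal value of a penalized problem. This value function also appears in [1], under an integrability assumption. We use only that it is monotone and convergent.

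Section 2 states the results. Section 3 proves the convergence theorem, and Section 4 proves its converse. Section 5 concludes the paper. The appendices show that no deterministic proximal-oracle algorithm converges strongly on all problems of [12], and list the standard facts we use.

## 2. Outline of results

### 2.1. The basic model

Let $H$ be a real Hilbert space and $I:=\{1,\dots,K\}$, where $K\ge2$.

**Assumption 2.1.** Each $C^{(i)}\subset H$ is nonempty, bounded, closed, and convex. Each $\mathcal U^{(i)}\colon C^{(i)}\to\mathbb R$ is concave and upper semicontinuous, and at least one of them is strictly concave.

Put $C:=\bigcap_iC^{(i)}$, which may be empty. Let $\mathbf H:=H^K$ and $\mathbf C:=\prod_iC^{(i)}$, and let $\Delta:=\{(u,\dots,u):u\in H\}$. A $K\times K$ matrix acts on $\mathbf H$ by $(\Omega\mathbf x)^{(i)}=\sum_j\omega_{ij}x^{(j)}$. The matrix with all entries $1/K$ is denoted by $J$.

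### 2.2. Weighted parameters and the generalized problem

**Assumption 2.2.** The matrices $\Omega_n=[\omega_{ij}(n)]$ $(n\ge1)$ are nonnegative and doubly stochastic, and one of the following holds.

- (N1) $\Omega_n=\Omega$ for all $n$, and $\Omega$ is irreducible.
- (N2) $C\neq\emptyset$, and there is $p\ge1$ such that $\|\Omega_{n+p}\cdots\Omega_{n+1}-J\|\le1/2$ for all $n\ge0$.

Condition (N1) allows directed and periodic networks. Irreducibility cannot be omitted, since a reducible doubly stochastic matrix separates the users into groups that never communicate. The matrix condition in (N2) follows from the connectivity assumptions of [13, 14].

Define the *generalized feasible region* by $S:=\operatorname{Fix}(P_{\mathbf C}\Omega)$ under (N1), where $P_{\mathbf C}$ is the metric projection, and by $S:=\Delta\cap\mathbf C$ under (N2). In a point of $S$, every user is as close to its neighbors' weighted mean as its own constraint permits.

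**Problem 2.3.** Maximize $\sum_{i\in I}\mathcal U^{(i)}(x^{(i)})$ subject to $\mathbf x\in S$.

**Proposition 2.4.** *Problem 2.3 has a unique solution $\mathbf x^*$. If $C\ne\emptyset$, then $\mathbf x^*=(x^*,\dots,x^*)$, where $x^*$ maximizes $\sum_i\mathcal U^{(i)}$ over $C$.*

If $C=\emptyset$, the region $S$ depends on $\Omega$. For symmetric $\Omega$, it is the set of minimizers of $\sum_{i,j}\omega_{ij}\|x^{(i)}-x^{(j)}\|^2$ over $\mathbf C$.

### 2.3. The multicast algorithm and thin sets

**Assumption 2.5.** The step sizes $\alpha_n\in(0,1]$ satisfy (C1) $\alpha_{n+1}\le\alpha_n$, (C2) $\alpha_n\to0$, and (C3) $\sum_n\alpha_n=\infty$.

These are the step-size conditions of [12]. We write $t_n:=\sum_{k=1}^n\alpha_k$, $t_0:=0$, and $T(m,n):=t_n-t_m$.

**Algorithm 2.6** ([12]). Take $\mathbf x_0\in\mathbf C$. For $n\ge1$, user $i$ computes

$$y_{n-1}^{(i)}:=\sum_j\omega_{ij}(n)x_{n-1}^{(j)},\qquad 
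x_n^{(i)}:=\operatorname*{argmax}_{x\in C^{(i)}}\Big[\mathcal U^{(i)}(x)-\frac{\|x-y_{n-1}^{(i)}\|^2}{2\alpha_n}\Big],\qquad 
z_n^{(i)}:=\frac1{t_n}\sum_{k=1}^n\alpha_kx_k^{(i)}.$$

**Definition 2.7.** An infinite sequence of integer intervals $(m_j,n_j]$, with $0\le m_j<n_j\le m_{j+1}$, is *critical* if

$$\sum_j\frac1{T(m_j,n_j)}<\infty\qquad\text{and}\qquad\sup_j\,(n_j-m_j)\alpha_{n_j}<\infty .$$

Its *trace* is $\bigcup_j\{n\ge n_j:T(n_j,n)\le1\}$. A set of positive integers is *thin* if it is covered by a finite set and finitely many traces.

Some statements use one of the following conditions.

- (C4) $\sup_n(1/\alpha_{n+1}-1/\alpha_n)<\infty$.
- (C5) For every $\Lambda>0$, $\sup\{T(m,n):0\le m<n,\ (n-m)\alpha_n\le\Lambda\}<\infty$.

Condition (C4) is the usual growth condition for penalty parameters [2, 9].

**Example 2.8.** Let $\alpha_n=(n+1)^{-\rho}$ with $0<\rho\le1$. Then (C4) holds. If $\rho<1$, then (C5) holds, because $(n-m)\alpha_n\le\Lambda$ implies $m\ge n/2$ and $T(m,n)\le2\Lambda$ for large $n$.

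If $\rho=1$, then $(n-m)\alpha_n\le1$ always holds, and $T(m,n)=\log(n/m)+o(1)$ as $m\to\infty$. Hence a set is thin exactly when it is covered by a finite set and finitely many sets of the form

$$\bigcup_j[n_j,2n_j],\qquad n_1<n_2<\cdots,\qquad\sum_j\frac1{\log(n_{j+1}/n_j)}<\infty.$$

### 2.4. Convergence analysis

For a neighborhood $O$ of $\mathbf x^*$ in the weak topology of $\mathbf H$, the *exceptional set* is $E(O):=\{n\ge1:\mathbf x_n\notin O\}$.

**Theorem 2.9.** *Under Assumptions 2.1, 2.2, and 2.5, the following hold for every weak neighborhood $O$ of $\mathbf x^*$.*

(i) *$\sum_{k\in E(O),\,k\le n}\alpha_k=o(\sqrt{t_n})$. In particular, $(\mathbf z_n)$ converges weakly to $\mathbf x^*$.*

(ii) *If (C4) holds, then $E(O)$ is thin.*

(iii) *If (C5) holds, then $E(O)$ is finite. Thus $(\mathbf x_n)$ itself converges weakly to $\mathbf x^*$.*

A *quadratic instance* is a problem satisfying Assumption 2.1 in which $C\neq\emptyset$ and all users have the same strictly concave, continuous, quadratic utility on $H$. Such problems belong to the class studied in [12]. If $\Omega=J$, they also satisfy (1.1) trivially.

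**Theorem 2.10.** *Let $H$ be separable and infinite dimensional. Fix any matrices as in Assumption 2.2 and any step sizes as in Assumption 2.5.*

(i) *Suppose that (C4) holds and $E$ is thin. Then there are a quadratic instance and $h\in H$ such that, for every starting point, $\sum_i\langle x_n^{(i)}-x^*,h\rangle$ is nonnegative for all $n$ and is at least $1$ for all large $n\in E$.*

(ii) *If (C5) fails, there is a quadratic instance on which $(\mathbf x_n)$ does not converge weakly.*

**Corollary 2.11.** *In the setting of Theorem 2.10, assume (C4). Let $\pi_{nk}\ge0$ satisfy $\sum_{k=1}^n\pi_{nk}=1$, and $\lim_n\pi_{nk}=0$ for each $k$. Then $\sum_{k=1}^n\pi_{nk}\mathbf x_k$ converges weakly to $\mathbf x^*$ on all problems satisfying Assumptions 2.1 and 2.2 if and only if*

$$\lim_{n\to\infty}\sum_{k\in E,\,k\le n}\pi_{nk}=0\quad\text{for every thin set }E.$$

**Corollary 2.12.** *In the setting of Theorem 2.10, let $\alpha_n=1/(n+1)$.*

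(i) *The arithmetic means $\frac1n\sum_{k=1}^n\mathbf x_k$ can fail to converge weakly to $\mathbf x^*$.*

(ii) *For every positive sequence $\delta_n\to0$, there are a quadratic instance and a weak neighborhood $O$ of $\mathbf x^*$ such that $\sum_{k\in E(O),\,k\le n}\alpha_k\ge\delta_n\sqrt{t_n}$ infinitely often.*

## 3. Lemmas and proof of Theorem 2.9

We proceed through five lemmas. The first also proves Proposition 2.4.

**Lemma 3.1.** *The set $S$ is nonempty. For every $\mathbf x\in S$, we have $S=(\mathbf x+\Delta)\cap\mathbf C$. Moreover, $\mathbf v:=\mathbf x-\Omega_n\mathbf x$ depends on neither $\mathbf x\in S$ nor $n$, and $\langle\mathbf v,\mathbf y-\mathbf x\rangle\ge0$ for all $\mathbf y\in\mathbf C$.*

*Proof.* Under (N2) this is clear, with $\mathbf v=0$. Assume (N1). Since $\|\Omega\|\le1$, Proposition 7.1 (i) gives $S\ne\emptyset$. A point $\mathbf x\in\mathbf C$ lies in $S$ if and only if

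$$\langle\mathbf x-\Omega\mathbf x,\mathbf y-\mathbf x\rangle\ge0\quad(\mathbf y\in\mathbf C).\tag{3.1}$$

Let $\mathbf x,\mathbf x'\in S$ and $\mathbf e:=\mathbf x-\mathbf x'$. Adding the two instances of (3.1) gives

$$0\ge\langle\mathbf e-\Omega\mathbf e,\mathbf e\rangle=\tfrac12\sum_{i,j}\omega_{ij}\|e^{(i)}-e^{(j)}\|^2,$$

so $\mathbf e\in\Delta$ by irreducibility. Conversely, let $\mathbf x'\in(\mathbf x+\Delta)\cap\mathbf C$. Then $\mathbf x'-\Omega\mathbf x'=\mathbf v$. Since the columns of $\Omega$ sum to one, $\mathbf v\perp\Delta$. Hence (3.1) holds for $\mathbf x'$. □

Thus $S$ is bounded, closed, and convex, and distinct points of $S$ differ in every component. Problem 2.3 therefore has a unique solution. If $C\ne\emptyset$, then $S$ meets $\Delta$, so $S=\Delta\cap\mathbf C$ and $\mathbf v=0$. This proves Proposition 2.4.

We now move $\mathbf x^*$ to the origin. Put $\xi_n:=\mathbf x_n-\mathbf x^*$ and $D:=\mathbf C-\mathbf x^*$. For $\eta\in D$, define

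$$G(\eta):=\sum_i\big[\mathcal U^{(i)}(x^{*(i)})-\mathcal U^{(i)}(x^{*(i)}+\eta^{(i)})\big],\qquad \ell(\eta):=\langle\mathbf v,\eta\rangle\ge0 .$$

Fix $M\ge0$ such that $G\ge-M$ on $D$.

To handle periodic and time-varying networks, we group the iterates into blocks. Under (N1), let $I_a$ $(a\in\mathbb Z_d)$ be the cyclic classes of $\Omega$ from Proposition 7.1 (iii). Under (N2), let $d:=1$ and $I_0:=I$. Let $Q$ be the orthogonal projection of $\mathbf H$ onto the vectors that are constant on each class. In both cases there is a multiple $p$ of $d$ such that

$$\|\Omega_{n+p}\cdots\Omega_{n+1}(\mathrm{Id}-Q)\|\le\tfrac12\quad(n\ge0).\tag{3.2}$$

The entries of a block $Y\in\mathbf H^p$ are written $Y[k]$, with $k$ read modulo $p$. Let $Z$ be the closed subspace of blocks $\zeta$ of the form

$$\zeta[k]^{(i)}=u_{a+k}\quad(i\in I_a),\qquad\text{where }u_b\in H\ (b\in\mathbb Z_d).\tag{3.3}$$

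Let $P$ be the orthogonal projection onto $Z$. By double stochasticity,

$$\Omega_k\zeta[k-1]=\zeta[k],\qquad\Omega_k^{\mathsf T}\zeta[k]=\zeta[k-1]\qquad(\zeta\in Z).\tag{3.4}$$

For $n\ge p-1$, define $X_n\in D^p$ by $X_n[k]:=\xi_k$ for $n-p<k\le n$. Finally, for $Y\in D^p$, put

$$\mathcal G(Y):=\sum_{k=1}^pG(Y[k]),\qquad\Phi(Y):=\|Y-PY\|^2+\sum_{k=1}^p\ell(Y[k]).$$

Both functions are convex and lower semicontinuous on the weakly compact set $D^p$.

**Lemma 3.2.** *Let $c:=1/(400p^3)$ and $\varepsilon_m:=p(pM+1)\alpha_{m-p+1}$. If $p\le m\le n$, $Y\in D^p$, and $\mathcal G(Y)\le1$, then*

$$\tfrac12\|X_n-PY\|^2+\sum_{k=m+1}^n\big[\alpha_k(\mathcal G(X_k)-\mathcal G(Y))+2c\,\Phi(X_k)\big]\le\tfrac12\|X_m-PY\|^2+(n-m)\Phi(Y)+\varepsilon_m.\tag{3.5}$$

*Proof.* Put $r_k:=\xi_k-\Omega_k\xi_{k-1}$ and

$$q_k:=\|r_k\|^2+\|\xi_{k-1}\|^2-\|\Omega_k\xi_{k-1}\|^2\ge\|r_k\|^2.$$

By (3.4), neither quantity changes if every $\xi_k$ is replaced by $e_k:=\xi_k-\zeta[k]$, where $\zeta\in Z$.

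First fix $n\ge p$, and put $\tau:=(\sum_{k=n-p+1}^nq_k)^{1/2}$. Choose $\zeta\in Z$ with $\zeta[n-p]=Q\xi_{n-p}$. Inequality (3.2) gives $\|e_n\|\le\frac12\|e_{n-p}\|+p\tau$. For $n-p<k\le n$, we also have

$$\|e_{k-1}\|\le\|\Omega_ke_{k-1}\|+\tau\le\|e_k\|+2\tau.$$

Hence $\|e_{n-p}\|\le\|e_n\|+2p\tau$, and so $\|e_{n-p}\|\le6p\tau$. It follows that $\|e_k\|\le7p\tau$ for $n-p<k\le n$, and $\|X_n-PX_n\|^2\le49p^3\tau^2$. Therefore,

$$\sum_{k=n-p+1}^n\big[\tfrac14q_k+\ell(\xi_k)\big]\ge2c\,\Phi(X_n).\tag{3.6}$$

Next take $\zeta:=PY$. Since $\mathbf x_k-\Omega_k\mathbf x_{k-1}=r_k+\mathbf v$, Proposition 7.1 (ii) gives

$$\alpha_kG(\xi_k)+\ell(\xi_k)+\langle r_k,\xi_k-Y[k]\rangle\le\alpha_kG(Y[k])+\ell(Y[k]).$$

We have $2\langle r_k,e_k\rangle=\|e_k\|^2-\|e_{k-1}\|^2+q_k$ and $\langle r_k,Y[k]-\zeta[k]\rangle\le\frac14q_k+\|Y[k]-\zeta[k]\|^2$. Thus

$$\tfrac12\|e_k\|^2-\tfrac12\|e_{k-1}\|^2+\tfrac14q_k+\ell(\xi_k)+\alpha_k\big(G(\xi_k)-G(Y[k])\big)\le\ell(Y[k])+\|Y[k]-\zeta[k]\|^2 .$$

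Sum this over $n-p<k\le n$ and use (3.6). Since $G\ge-M$ and $\mathcal G(Y)\le1$, replacing each $\alpha_k$ by $\alpha_n$ costs at most $(pM+1)(\alpha_{n-p+1}-\alpha_n)$. We obtain

$$\tfrac12\|X_n-PY\|^2-\tfrac12\|X_{n-1}-PY\|^2+\alpha_n(\mathcal G(X_n)-\mathcal G(Y))+2c\,\Phi(X_n)\le\Phi(Y)+(pM+1)(\alpha_{n-p+1}-\alpha_n).$$

Summing over the indices $m+1,\dots,n$ proves (3.5). □

Define the nonnegative, nonincreasing function

$$\psi(\beta):=-\min_{Y\in D^p}\big[\mathcal G(Y)+\beta\Phi(Y)\big]\qquad(\beta>0).$$

For the rest of this section, fix $O$ and write $E:=E(O)$.

**Lemma 3.3.** (i) *$\psi(\beta)\to0$ as $\beta\to\infty$.*

(ii) *There is $\delta\in(0,1]$ with the following property. If $Y,Y'\in D^p$ and $\mathcal G(Y)$, $\Phi(Y)$, and $\|Y'-Y\|^2$ are all at most $\delta$, then $\mathbf x^*+Y'[k]\in O$ for all $k$.*

*Proof.* Suppose that $\Phi(Y)=0$. Then $Y$ has the form (3.3), and each user takes each value $u_b$ exactly $p/d$ times. Hence $\mathbf x^*+(u_b,\dots,u_b)\in\mathbf C$, and this point belongs to $S$ by Lemma 3.1. Consequently,

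$$\mathcal G(Y)=\frac pd\sum_bG(u_b,\dots,u_b)\ge0,\quad\text{with equality only if }Y=0.\tag{3.7}$$

(i) A minimizer $Y_\beta$ satisfies $\Phi(Y_\beta)\le pM/\beta$ and $\mathcal G(Y_\beta)\le-\psi(\beta)$. A weak cluster point $Y$, as $\beta\to\infty$, thus satisfies $\Phi(Y)=0$ and $\mathcal G(Y)\le-\lim\psi$. Now apply (3.7).

(ii) Otherwise, there are counterexamples $Y_j,Y_j'$ for $\delta=1/j$. By (3.7), the only weak cluster point of $(Y_j)$ is $0$. Hence $Y_j'$ converges weakly to $0$, which is a contradiction. □

We measure the size of $E$ in an interval $(m,n]$ by

$$\operatorname{cap}(m,n):=\sum_{k=m+1}^n\ \max_{l\in E\cap[k,n]}\frac1{l-k+1/\alpha_k},$$

where the maximum over the empty set is $0$. This quantity is superadditive over adjacent intervals. Taking $l=k$ and $l=n$, respectively, shows that

$$\operatorname{cap}(m,n)\ge\sum_{k\in E\cap(m,n]}\alpha_k,\qquad\text{and}\qquad\operatorname{cap}(m,n)\ge\log\big(1+(n-m)\alpha_n\big)\ \text{ if }n\in E.\tag{3.8}$$

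**Lemma 3.4.** *There are $B>0$ and $m_*\ge p$ such that, if $m_*\le m<n$ and $\operatorname{cap}(m,n)>B$, then*

$$\frac1{T(m,n)}<\psi(c/\alpha_m)-\psi(1/\alpha_n).\tag{3.9}$$

*Proof.* Take $\delta$ from Lemma 3.3, and choose $m_*$ such that $\varepsilon_m\le\delta/8$ for $m\ge m_*$. Let $R:=\sup_{Y\in D^p}\|Y\|$. We assume that (3.9) fails and bound $\operatorname{cap}(m,n)$.

Put $\bar\psi:=\psi(c/\alpha_m)$ and

$$\varphi_k:=\alpha_k(\mathcal G(X_k)+\bar\psi)+2c\,\Phi(X_k)\qquad(m<k\le n).$$

Since $\mathcal G+(c/\alpha_k)\Phi\ge-\psi(c/\alpha_k)\ge-\bar\psi$, we have

$$\varphi_k\ge c\,\Phi(X_k)\ge0,\qquad\mathcal G(X_k)+\bar\psi\le\varphi_k/\alpha_k.\tag{3.10}$$

Apply (3.5) to a minimizer $Y$ of $\mathcal G+\Phi/\alpha_n$, which satisfies $\mathcal G(Y)\le0$. Since $n-m\le T(m,n)/\alpha_n$, we get

$$\sum_{k=m+1}^n\varphi_k\le2R^2+\varepsilon_m+T(m,n)\big(\bar\psi-\psi(1/\alpha_n)\big)\le2R^2+2.\tag{3.11}$$

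Let $m<k\le l\le n$ with $l\in E$, and put $s:=(l-k+1/\alpha_k)\varphi_k$. We claim that $s>c\delta/20$.

Suppose not. By (3.10), $\mathcal G(X_k)\le s\le\delta$ and $\Phi(X_k)\le s/c\le\delta$. Apply (3.5) on $(k,l]$ with $Y=X_k$, and discard the nonnegative terms $\varphi_{k+1},\dots,\varphi_l$. Using $T(k,l)\le(l-k)\alpha_k$ and (3.10), we find

$$\tfrac12\|X_l-PX_k\|^2\le T(k,l)\big(\mathcal G(X_k)+\bar\psi\big)+\big(l-k+\tfrac12\big)\Phi(X_k)+\varepsilon_k\le s+\frac sc+\varepsilon_k .$$

Since $\|X_k-PX_k\|^2\le s/c$, this yields $\|X_l-X_k\|^2\le10s/c+4\varepsilon_k\le\delta$. Lemma 3.3 (ii) then gives $\mathbf x_l\in O$, which contradicts $l\in E$.

The claim and (3.11) show that $\operatorname{cap}(m,n)\le B:=20(2R^2+2)/(c\delta)$. □

Put $\Lambda:=e^B$ and $h_l:=\lceil\Lambda/\alpha_l\rceil$, so that $\Lambda\le h_l\alpha_l\le\Lambda+1$. If $l\in E$ and $l-h_l\ge m_*$, then (3.8) and Lemma 3.4 give

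$$\operatorname{cap}(l-h_l,l)>B\qquad\text{and}\qquad T(l-h_l,l)\,\psi(c/\alpha_{l-h_l})>1.\tag{3.12}$$

**Lemma 3.5.** *If $m_j<n_j\le m_{j+1}$ and $\operatorname{cap}(m_j,n_j)>B$ for all $j\ge1$, then $\sum_j1/T(m_j,n_j)<\infty$.*

*Proof.* Write $T_j:=T(m_j,n_j)$. Lemmas 3.3 (i) and 3.4 give $T_j\to\infty$. We claim that $\alpha_{n_{j+1}}\le c\,\alpha_{m_j}$ for all large $j$.

Suppose that this fails for a large $j$, and pick $l\in E\cap(m_{j+1},n_{j+1}]$. Then $\alpha_l>c\,\alpha_{m_j}$, and hence

$$l-m_j\ge T_j/\alpha_{m_j}>cT_j/\alpha_l\ge h_l.$$

Therefore $T(l-h_l,l)\le h_l\alpha_{m_j}\le(\Lambda+1)/c$. By (3.12), $\psi(c/\alpha_{m_j})>c/(\Lambda+1)$, which is impossible for large $j$.

The claim gives $\alpha_{m_{j+3}}\le\alpha_{n_{j+2}}\le c\,\alpha_{m_{j+1}}\le c\,\alpha_{n_j}$. Thus (3.9) implies, for large $j$,

$$1/T_j\le\psi(c/\alpha_{m_j})-\psi(c/\alpha_{m_{j+3}}).$$

The right-hand side telescopes. □

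*Proof of Theorem 2.9.* (i) Let $\mu(n):=\sum_{k\in E,\,k\le n}\alpha_k$. For the estimate, we may assume that $\mu(n)\to\infty$. Let $n_j$ be the first index with $\mu(n_j)\ge j(B+2)$. Since $\alpha_k\le1$, (3.8) gives $\operatorname{cap}(n_{j-1},n_j)>B$. By the Cauchy–Schwarz inequality,

$$(j-j_0)^2\le t_{n_j}\sum_{i>j_0}\frac1{T(n_{i-1},n_i)}\qquad(j>j_0).$$

By Lemma 3.5, the sum tends to $0$ as $j_0\to\infty$. Hence $j=o(\sqrt{t_{n_j}})$. Since $\mu(n)<(j+1)(B+2)$ for $n_j\le n<n_{j+1}$, we get $\mu(n)=o(\sqrt{t_n})$.

Now let $\mathbf h\in\mathbf H$ and $\epsilon>0$, and take $O:=\{\mathbf x:|\langle\mathbf x-\mathbf x^*,\mathbf h\rangle|<\epsilon\}$. Then

$$|\langle\mathbf z_n-\mathbf x^*,\mathbf h\rangle|\le\epsilon+R\|\mathbf h\|\mu(n)/t_n.$$

This proves the weak convergence of $(\mathbf z_n)$.

(ii) Let $\Gamma\ge1$ bound the increments in (C4). If $(n-m)\alpha_n\le1/(2\Gamma)$, then $1/\alpha_k\ge1/\alpha_n-\Gamma(n-k)\ge1/(2\alpha_n)$ for $m<k\le n$. Hence

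$$(n-m)\alpha_n\le1/(2\Gamma)\quad\Longrightarrow\quad T(m,n)\le1.\tag{3.13}$$

We may assume that $E$ is infinite. Let $l_1:=\min E$, and let $l_{j+1}$ be the least element of $E$ with $T(l_j,l_{j+1})>1$. Then

$$E\subset\bigcup_j\{n\ge l_j:T(l_j,n)\le1\}.$$

By (3.13) and (3.8), $\operatorname{cap}(l_{j-1},l_j)\ge\log(1+1/(2\Gamma))$. Superadditivity gives an integer $b$ such that $\operatorname{cap}(l_{j-b},l_j)>B$ for all $j>b$.

For large $j$, put $m_j:=\max\{l_{j-b},\,l_j-h_{l_j}\}\ge m_*$. Then $(l_j-m_j)\alpha_{l_j}\le\Lambda+1$. Also $\operatorname{cap}(m_j,l_j)>B$, by the choice of $b$ or by (3.12). When $j$ runs through one residue class modulo $b$, the intervals $(m_j,l_j]$ are disjoint, so Lemma 3.5 shows that they form a critical sequence. The resulting $b$ traces cover all but finitely many elements of $E$.

(iii) Suppose that $E$ is infinite. For $l\in E$, put $m:=\max\{0,l-h_l\}$. By (C5), $T(m,l)$ is bounded. Hence $m\to\infty$ as $l\to\infty$, and (3.12) contradicts Lemma 3.3 (i). □

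## 4. Worst-case resource allocation problems

### 4.1. Prescribing the excursions

**Lemma 4.1.** *In the setting of Theorem 2.10, let the integers $0\le m_j<l_j<n_j\le m_{j+1}$ and the constant $L\ge1$ satisfy*

$$\sum_j\frac1{T(m_j,l_j)}<\infty,\qquad T(l_j,n_j)\le2,\qquad n_j-m_j\le L(n_j-l_j).\tag{4.1}$$

*Then the conclusion of Theorem 2.10 (i) holds for $E=\bigcup_j\{n\ge n_j:T(n_j,n)\le1\}$.*

In the construction, a small gain in utility draws the users toward a point $a_j$ during $(m_j,l_j]$. The points $a_j$ tend weakly to the solution. During $(l_j,n_j]$, a slightly violated constraint pushes the users in one fixed direction.

*Proof.* **Step 1: Parameters.** There is $\nu\in(0,1]$ such that

$$\sum_{k=m+1}^n(1-\omega_{11}(k))\ge\nu(n-m)\quad\text{whenever }n-m\ge p.\tag{4.2}$$

Under (N1), take $\nu=1-\omega_{11}$. Under (N2), let $\Pi$ be a product of $p$ consecutive matrices. Since $\Pi-J=(\mathrm{Id}-J)(\Pi-J)(\mathrm{Id}-J)$, we have $\Pi_{11}\le\frac1K+\frac12(1-\frac1K)\le\frac34$. Also $\Pi_{11}\ge\prod_k\omega_{11}(k)\ge1-\sum_k(1-\omega_{11}(k))$. Hence $\nu=1/(8p)$ works.

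Put

$$N:=240pK,\qquad\kappa:=\frac1{400p},\qquad\lambda:=\frac{\nu\kappa}{16KL}.$$

After discarding finitely many triples, assume that $2N\sum_j1/T(m_j,l_j)\le\lambda/3$. Define

$$g_j:=N\sum_{i\le j}\frac{2^{i-j}}{T(m_i,l_i)},\qquad\gamma_j:=\sum_{i\ge j}g_i .$$

Then $\gamma_1\le\lambda/3$, $g_i\le2^{j-i}g_j$ for $i\le j$, and $T(m_j,l_j)\ge N/g_j\ge32L$. Keeping these $g_j$, increase each $m_j$ so that

$$N/g_j\le T(m_j,l_j)<N/g_j+1.\tag{4.3}$$

This preserves (4.1). Put $\theta_j:=\sqrt{\kappa/(n_j-m_j)}$. For $j\ge2$, (4.1) gives

$$\alpha_{m_j}\le\alpha_{n_{j-1}}\le\frac{2L}{n_{j-1}-m_{j-1}}=\frac{2L}{\kappa}\theta_{j-1}^2.$$

Hence $n_j-m_j\ge32L/\alpha_{m_j}\ge16(n_{j-1}-m_{j-1})$. Since $g_j\ge2^{1-j}g_1$, we conclude that

$$\theta_j\le\theta_{j-1}/4,\qquad\sup_{j\ge2}\alpha_{m_j}/\theta_{j-1}^2<\infty,\qquad\alpha_{m_j}/g_j\to0.\tag{4.4}$$

**Step 2: The instance.** Identify $H$ with $\mathbb R^3\times\ell^2$. Write $x=(s,r,w,u)$ and $\bar u_j:=u_1+\dots+u_j$. Let $F$ be the set of points satisfying

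$$0\le s\le1,\qquad0\le w\le1,\qquad u_j\ge0\ \text{ and }\ \bar u_j\le1\ \ (j\ge1),\qquad r=\sum_jg_j\bar u_j\ \Big(=\sum_j\gamma_ju_j\Big).$$

This set is bounded and convex. It is closed because the series $\sum_jg_j\bar u_j$ converges uniformly. Define

$$C^{(1)}:=\{x\in F:w\ge\theta_j(\bar u_j-s)\text{ for all }j\},\qquad C^{(i)}:=\{x\in F:w=0\}\quad(i\ge2).$$

Every user has the utility $-f$, where

$$f(x):=\lambda s-r+\tfrac12\Big(\lambda s^2+r^2+w^2+\sum_jg_j^2u_j^2\Big).$$

This is a quadratic instance, and $0\in C$. On $C$ we have $\bar u_j\le s$ for all $j$, so $r\le\gamma_1s$ and $f\ge0=f(0)$. Thus $x^*=0$. In the notation of Section 3, $D=\mathbf C$, $\ell=0$, and $\mathcal G$ is the sum of $f$ over the $pK$ components of a block.

Let $\mathsf e_j$ be the $j$th unit vector of $\ell^2$. Put $a_j:=(0,\gamma_j,0,\mathsf e_j)$, and let $A_j\in Z$ be the block all of whose components equal $a_j$.

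**Step 3: A lower bound for the objective.** Let $j\ge2$ and $x'=(s,r,w,u)\in C^{(1)}$. From $\bar u_i\le s+w/\theta_i$, $g_i\le2^{j-i}g_j$, and (4.4), we obtain

$$\sum_{i<j}g_i\bar u_i\le\gamma_1s+\frac{4g_jw}{\theta_{j-1}},\qquad g_j\bar u_{j-1}\le\gamma_1s+\frac{g_jw}{\theta_{j-1}}.$$

We also have $\gamma_j-r\ge g_j(1-\bar u_j)-\sum_{i<j}g_i\bar u_i$. The convexity of $r\mapsto r^2/2-r$ and the inequalities $\frac12\le1-\gamma_j\le1$ now give

$$\begin{aligned}f(x')-f(a_j)&\ge\lambda s+(1-\gamma_j)(\gamma_j-r)-g_j^2\\&\ge(\lambda-2\gamma_1)s+\tfrac12g_j(1-u_j)-\frac{5g_jw}{\theta_{j-1}}-g_j^2.\end{aligned}$$

Here $\lambda-2\gamma_1\ge g_j$. Since $\|u-\mathsf e_j\|_{\ell^1}\le2(1-u_j)$, we have $\|x'-a_j\|\le s+w+4(1-u_j)$. Therefore,

$$f(x')-f(a_j)\ge\frac{g_j}8\|x'-a_j\|-\frac{6g_jw}{\theta_{j-1}}-g_j^2.\tag{4.5}$$

Let $x$ be any component of a block $Y\in D^p$. By (3.3), the corresponding value in $PY$ is also taken by user 1 and by user 2. Hence there is $x'\in C^{(1)}$ such that $\|x-x'\|$ and the $w$-coordinate of $x'$ are both at most $2\sqrt{\Phi(Y)}$. The function $f$ is Lipschitz continuous on $F$. Summing (4.5) over the components therefore gives

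$$\mathcal G(Y)-pKf(a_j)\ge\frac{g_j}8\|Y-A_j\|-M_1\Big(1+\frac{g_j}{\theta_{j-1}}\Big)\sqrt{\Phi(Y)}-pKg_j^2,$$

where $M_1$ is independent of $j$ and $Y$. Multiply by $\alpha_k$ and use $b\sqrt\Phi\le2c\Phi+b^2/(8c)$. For $k>m_j$, we get

$$\alpha_k\big(\mathcal G(Y)-pKf(a_j)\big)+2c\,\Phi(Y)\ge\alpha_kg_j\big(\tfrac18\|Y-A_j\|-\eta_j\big),\tag{4.6}$$

where, by (4.4),

$$\eta_j:=\frac{M_1^2}{4c}\Big(\frac{\alpha_{m_j}}{g_j}+\frac{g_j\alpha_{m_j}}{\theta_{j-1}^2}\Big)+pKg_j\to0.$$

**Step 4: The users approach $a_j$.** Obtain $Y_j$ from $A_j$ by giving user 1 the coordinate $w=\theta_j$ in all $p$ entries. Then $Y_j\in D^p$. Both $\Phi(Y_j)$ and $\|PY_j-A_j\|^2$ are at most $p\theta_j^2$, and

$$\mathcal G(Y_j)=pKf(a_j)+p\theta_j^2/2\to0.$$

Insert $Y_j$ into (3.5) and use (4.6). We have $(n_j-m_j)\theta_j^2=\kappa$, and $g_jT(m_j,n_j)$ is bounded by (4.1) and (4.3). Hence

$$\tfrac12\|X_n-A_j\|^2+\frac{g_j}8\sum_{k=m+1}^n\alpha_k\|X_k-A_j\|\le\tfrac12\|X_m-A_j\|^2+2p\kappa+o(1)\tag{4.7}$$

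as $j\to\infty$, uniformly for $m_j\le m\le n\le n_j$.

From now on, let $j$ be large. Always $\|X_m-A_j\|^2\le5pK$, so the right-hand side of (4.7) is at most $3pK$. Taking $(m,n)=(m_j,l_j)$ and using (4.3), we find $k\in(m_j,l_j]$ with $\|X_k-A_j\|\le24pK/N=1/10$. Taking $m=k$ in (4.7) then gives $\|X_n-A_j\|^2\le1/50+o(1)$ for $l_j\le n\le n_j$. In particular,

$$\|x_n^{(i)}-a_j\|\le\tfrac14\qquad(i\in I,\ l_j\le n\le n_j).\tag{4.8}$$

**Step 5: The constraint pushes the users.** Let $s_n^{(i)}$ and $\hat s_{n}^{(i)}$ be the $s$-coordinates of $x_n^{(i)}$ and $y_{n}^{(i)}$, and let $w_n$ be the $w$-coordinate of $x_n^{(1)}$. Put $\sigma_n:=\sum_is_n^{(i)}\ge0$. Double stochasticity gives $\sum_i\hat s_n^{(i)}=\sigma_n$.

If $s_n^{(i)}<1$, then $(1,0,0,0)$ is a feasible direction at $x_n^{(i)}$. Since $\partial f/\partial s\le2\lambda$ on $F$, optimality of $x_n^{(i)}$ gives

$$s_n^{(i)}\ge\hat s_{n-1}^{(i)}-2\lambda\alpha_n.\tag{4.9}$$

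Consequently, for every $n\ge1$,

$$\sigma_n\ge\min\{1,\ \sigma_{n-1}-2K\lambda\alpha_n\}.\tag{4.10}$$

Let $l_j\le n\le n_j$. By (4.8), every user has $s\le1/4$ and $u_j\ge3/4$. Hence $w_n\ge\theta_j/2$. The direction $(1,0,-\theta_j,0)$ is then feasible for user 1. Indeed, the constraints with index $i\le j$ are preserved because $\theta_i\ge\theta_j$, and those with $i>j$ have right-hand side at most $\theta_j/4$.

The $w$-coordinate of $y_{n-1}^{(1)}$ is $\omega_{11}(n)w_{n-1}$, and $\partial f/\partial w\ge0$ on $F$. Optimality in this direction thus gives

$$s_n^{(1)}\ge\hat s_{n-1}^{(1)}-2\lambda\alpha_n+\theta_j\big(w_n-\omega_{11}(n)w_{n-1}\big).$$

Add (4.9) for $i\ge2$, and sum over $l_j<n\le n_j$. Since $n_j-l_j\ge p$ for large $j$, (4.1) and (4.2) yield

$$\begin{aligned}\sigma_{n_j}&\ge-4K\lambda+\theta_j\Big(w_{n_j}-w_{l_j}+\sum_{n=l_j+1}^{n_j}(1-\omega_{11}(n))w_{n-1}\Big)\\&\ge-4K\lambda-\theta_j+\frac{\nu\kappa}{2L}=4K\lambda-\theta_j\ge3K\lambda .\end{aligned}$$

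Since $3K\lambda\le1$, (4.10) shows that $\sigma_n\ge K\lambda$ whenever $n\ge n_j$ and $T(n_j,n)\le1$. The lemma follows with $h:=(1/(K\lambda),0,0,0)$. □

### 4.2. Proofs of Theorem 2.10 and its corollaries

*Proof of Theorem 2.10.* (i) First let $E$ be the trace of a critical sequence $(m_j,n_j]$. With $\Gamma$ as in (3.13), put $l_j:=n_j-\lfloor1/(2\Gamma\alpha_{n_j})\rfloor$. For large $j$ we have $T(m_j,n_j)>2$, so (3.13) gives

$$l_j>m_j,\qquad T(l_j,n_j)\le1,\qquad T(m_j,l_j)\ge T(m_j,n_j)/2.$$

Moreover, $n_j-l_j\ge1/(4\Gamma\alpha_{n_j})$ for large $j$. Thus (4.1) holds after discarding finitely many $j$, and Lemma 4.1 applies.

For finitely many traces, take the product of the corresponding spaces and sets, and add the utilities. The algorithm acts separately on each factor. The sum of the nonnegative functionals supplied by Lemma 4.1 has the required properties. If $E$ is finite, take any quadratic instance and $h=0$.

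(ii) Suppose that (C5) fails for $\Lambda$, and put $n_0:=0$. Given $n_{j-1}$, choose $m<l_j$ with $(l_j-m)\alpha_{l_j}\le\Lambda$ and $T(m,l_j)\ge j^2+t_{n_{j-1}}$. Set

$$m_j:=\max\{m,n_{j-1}\},\qquad n_j:=l_j+\lceil1/\alpha_{l_j}\rceil.$$

Then $T(m_j,l_j)\ge j^2$, and (4.1) holds with $L=\Lambda+1$. On the instance of Lemma 4.1, $(\mathbf x_n)$ does not converge weakly to $\mathbf x^*$. By Theorem 2.9 (i), it has no other weak limit. □

*Proof of Corollary 2.11.* For $\mathbf h\in\mathbf H$ and $\epsilon>0$, the set $\{k:|\langle\mathbf x_k-\mathbf x^*,\mathbf h\rangle|\ge\epsilon\}$ is thin by Theorem 2.9 (ii). Since $(\mathbf x_k)$ is bounded, the condition is sufficient. Conversely, if $E$ is thin, the instance of Theorem 2.10 (i) satisfies

$$\sum_{k\le n}\pi_{nk}\sum_i\langle x_k^{(i)}-x^*,h\rangle\ge\sum_{k\in E,\,k\le n}\pi_{nk}-o(1).$$

Hence the condition is necessary. □

*Proof of Corollary 2.12.* (i) The set $\bigcup_j[2^{j^3},2^{j^3+1}]$ is thin and has upper density at least $1/2$. Apply Corollary 2.11.

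(ii) Put $N_0:=0$. Choose $N_1<N_2<\cdots$ such that $\tau_q:=t_{N_q}\ge\max\{2t_{N_{q-1}},4^{q+2}\}$ and $\delta_{N_q}\le2^{-q-1}$. Let $b_q:=\lfloor2^{-q}\sqrt{\tau_q}\rfloor$. For $0\le j\le b_q$, let $n_{q,j}$ be the first index $n$ with $t_n\ge\frac{\tau_q}2(1+j/b_q)$.

Then $T(n_{q,j-1},n_{q,j})\ge\tau_q/(4b_q)>1$. For fixed $q$, the reciprocals of these lengths sum to at most $4b_q^2/\tau_q\le4^{1-q}$. All the intervals $(n_{q,j-1},n_{q,j}]$ together therefore form a critical sequence.

Its trace has $b_q-1$ disjoint pieces inside $(N_{q-1},N_q]$. By (C1), each piece has total step size at least $1$. Since $b_q-1\ge2^{-q-1}\sqrt{\tau_q}\ge\delta_{N_q}\sqrt{t_{N_q}}$, Theorem 2.10 (i) completes the proof. □

## 5. Conclusion and future work

For irreducible doubly stochastic weights, the multicast algorithm needs neither Condition (1.1) nor a common feasible point. Under (C4), in a separable infinite dimensional space, the sets of times on which its iterates can stay outside a weak neighborhood of the solution are exactly the thin sets. This family does not depend on the network, and it determines which averaging rules are valid.

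The following questions are not settled here.

- Without (C4), we have the square-root bound and the exact criterion (C5), but no exact description of the exceptional sets.
- When $C=\emptyset$, we treat only fixed weights.
- Our analysis uses the boundedness of the feasible sets and the uniqueness of the solution.

## 6. Appendix–impossibility of strong convergence

Particular proximal and projection methods are known to converge only weakly [11], even after averaging [5]. For the problems of [12], changing the method does not remove this limitation. We use a resisting oracle in the sense of Nemirovsky and Yudin [15].

Let $H:=\ell^2\times\mathbb R$, and let $\mathbb B$ be the closed unit ball of $\ell^2$. Put $A:=\operatorname{diag}(4^{-i})$ and $g:=(2^{-i})_{i\ge1}$, so that $A$ is compact and $g\notin\operatorname{ran}A$. Two users have the utility $-f$, where

$$f(u,w):=\tfrac12\langle Au,u\rangle-\langle g,u\rangle+\tfrac12w^2,$$

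and $C^{(2)}:=\mathbb B\times\{0\}$.

A *deterministic proximal-oracle algorithm* knows these data. In each round, it submits a query $(\alpha,y)\in[0,\infty)\times H$, receives the minimizer of $\alpha f+\frac12\|\cdot-y\|^2$ over $C^{(1)}$, and outputs a point of $H$. Its queries and outputs are arbitrary functions of the answers received so far.

**Theorem 6.1.** *For every such algorithm, there is a bounded closed convex set $C^{(1)}\ni0$ for which the outputs do not converge strongly to the minimizer of $f$ over $C^{(1)}\cap C^{(2)}$.*

*Proof.* Start with $\mathbb B\times[0,1]$, and successively add cuts $w\ge\epsilon|\langle b,u\rangle|$, where $\|b\|=1$ and $0<\epsilon\le1$. Let $W$ be the span of the vectors $b$ used so far, and let $V:=W^\perp$. The current set meets $C^{(2)}$ in $(V\cap\mathbb B)\times\{0\}$. The final set $C^{(1)}$ is the intersection of all the current sets.

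We maintain two properties: $g\notin\operatorname{ran}A+W$, and every answer either is $0$ or has $w>0$. Each new $\epsilon$ is chosen smaller than all positive $w$-coordinates of earlier answers. Earlier answers thus stay in the shrinking set and remain correct.

The construction has stages $k=1,2,\dots$. At the start of a stage, the unique minimizer of $f(\cdot,0)$ over $V\cap\mathbb B$ has norm $1$, since otherwise $g\in\operatorname{ran}A+W$. Choose $\mu$ strictly between the minima of $f(\cdot,0)$ over $V\cap\mathbb B$ and over $V\cap\frac12\mathbb B$. During the stage, we keep the set $\{q\in V\cap\mathbb B:f(q,0)<\mu\}$ nonempty.

Given a query, compute its answer $(u,w)$ for the current set. Return it unless $w=0$ and $u\ne0$. In that case, choose $q\in V\cap\mathbb B$ linearly independent of $u$ with $f(q,0)<\mu$. This is possible because $f$ is continuous and $V$ is infinite dimensional.

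The subspace $\operatorname{ran}A+W+\mathbb Rg$ is $\sigma$-compact. By Baire's theorem in $q^\perp$, there is a unit vector $b\perp q$ outside this subspace with $\langle b,u\rangle\ne0$. Add the cut with this $b$. Then $q$ stays in $V$, and $g$ stays outside $\operatorname{ran}A+W$.

The point $(u,\epsilon)$ belongs to the new set. By strong convexity and continuity of the queried function, the new answer tends to $(u,0)$ as $\epsilon\to0$. For small $\epsilon$, its first component is not orthogonal to $b$, so its $w$-coordinate is positive. Fix such an $\epsilon$ and return the new answer.

Stage $k$ ends when the algorithm outputs a point of norm greater than $1/2$. We then add a cut with $b=\mathsf e_k$. This preserves the two properties, since $\mathsf e_k\in\operatorname{ran}A$.

If every stage ends, the final solution is $0$, while infinitely many outputs have norm greater than $1/2$. If some stage never ends, all late outputs have norm at most $1/2$. In this case, the sets $\{q\in V\cap\mathbb B:f(q,0)\le\mu\}$ are nested, nonempty, and weakly compact. The final solution therefore has value at most $\mu$, and hence norm greater than $1/2$. Strong convergence fails in both cases. □

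## 7. Appendix–mathematical preliminaries

**Proposition 7.1.** *Let $D$ be a nonempty bounded closed convex subset of a real Hilbert space.*

(i) [10] *Every nonexpansive mapping of $D$ into itself has a fixed point.*

(ii) [4] *The set $D$ is weakly compact and weakly sequentially compact. A lower semicontinuous convex function $f\colon D\to\mathbb R$ is weakly lower semicontinuous and attains its minimum. For $\alpha\ge0$, a point $x\in D$ minimizes $\alpha f+\frac12\|\cdot-y\|^2$ over $D$ if and only if $\alpha f(x)+\langle x-y,x-x'\rangle\le\alpha f(x')$ for all $x'\in D$.*

(iii) [16, Chapter 1] *Let $\Omega$ be an irreducible doubly stochastic matrix with period $d$. There is a partition of $I$ into nonempty classes $I_a$ $(a\in\mathbb Z_d)$ such that $i\in I_a$ and $\omega_{ij}>0$ imply $j\in I_{a+1}$. The restriction of $\Omega^d$ to each class is primitive and doubly stochastic. Consequently, $\Omega^{dn}$ converges to the matrix that averages over each class.*
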